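# SPARSE TRIGONOMETRIC POLYNOMIALS WITHOUT SPARSE SOS REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the Fejér–Riesz theorem, $d+1$ monomials suffice to write a nonnegative trigonometric polynomial of degree at most $d$ as a sum of squares (SOS). We show that bounding the number of terms may save almost nothing. For every $\varepsilon>0$ and all large $d$, there is a support in $[-d,d]$, of size bounded in terms of $\varepsilon$ alone, such that any set of monomials serving all nonnegative polynomials with this support has more than $d^{1-\varepsilon}$ elements. If the monomials may depend on the coefficients, more than $d^{1/2-\varepsilon}$ can still be necessary. Both bounds also hold on the cyclic group of order $d$.

Key words: Sparse Sums of Squares, Fejér–Riesz Theorem, Semidefinite Programming, Equivariant Lifts.

## 1. INTRODUCTION

The size of the semidefinite program (SDP) that searches for an SOS representation is the number of monomials allowed in the squares. The elimination method of Kojima *et al.* [11] selects these monomials from the support of the given polynomial. Waki and Muramatsu [14] identified that method as a case of facial reduction [4], and showed that facial reduction can discard further monomials by using the coefficients. Behind their study is the expectation that a sparse SOS polynomial needs few monomials.

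We ask how far any selection method can meet this expectation, with or without the coefficients. We pose the question for trigonometric polynomials in one variable. There every nonnegative polynomial is SOS, so only sparsity is at issue.

Earlier results are encouraging. Fawzi *et al.* [7] proved that $O(r\log(N/r))$ monomials serve all nonnegative functions of degree $r$ on $\mathbb Z/N\mathbb Z$, when $r$ is a proper divisor of $N$. For $r=1$ this order is optimal [8]. On the real half-line, Averkov and Scheiderer [2] represented nonnegative polynomials by monomial multiples of squares whose degrees depend only on the number of terms. In the negative direction, real trinomials are not all sums of a bounded number of squares with boundedly many terms [3]. Strong lower bounds are known on the Boolean cube [1, 6, 12], but there the numbers of variables and terms grow. For trigonometric polynomials with boundedly many terms, we know of no earlier lower bound beyond the logarithmic one.

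Our main results are two lower bounds for degree at most $d$, with a number of terms that depends only on $\varepsilon$:

- A method that sees only the support may need $d^{1-\varepsilon}$ monomials (Theorem 3.6). The exponent $1$ is optimal.
- A method that also sees the coefficients may need $d^{1/2-\varepsilon}$ monomials (Theorem 3.7). We do not know whether $1/2$ is optimal.

The first bound gives polytopes of bounded dimension, with $N$ cyclically permuted vertices, whose equivariant semidefinite lifts have size greater than $N^{1-\varepsilon}$ (Corollary 3.8). For the regular $N$-gon the optimal size is of order $\log N$ [8]. By a separate short argument, we also obtain a linear lower bound for real $2\times2$ matrix polynomials in one variable (Theorem 2.2).

The main proofs use three classical tools: Motzkin's polynomial [13], a Kronecker-type substitution, and the short-time Fourier transform [10]. We encode a product of Motzkin-type polynomials in linear forms, where the forms can vary while the support stays fixed. An SOS representation must then contain many frequencies aligned with these forms, and a small set of frequencies cannot be aligned with all choices.

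We write $e(u)=\exp(2\pi i u)$ and $\hat\phi(\eta)=\int\phi(s)e(-\eta\cdot s)\,ds$. Vectors carry the maximum norm $|\cdot|$. For $u\in\mathbb R^n$, let $\langle u\rangle$ be its representative modulo $\mathbb Z^n$ in $[-1/2,1/2)^n$, and let $\|u\|=|\langle u\rangle|$. A measurable function is *rapidly decreasing* if its product with every polynomial is bounded. An *exponential sum* is a finite sum $\sum_i c_ie(\eta_i\cdot s)$ with $c_i\in\mathbb C$ and *frequencies* $\eta_i\in\mathbb R^n$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. SOS REPRESENTATIONS WITH A GIVEN SET OF MONOMIALS

Let $f(\theta)=\sum_{\alpha\in\mathbb Z}f_\alpha e(\alpha\theta)$ be a real-valued trigonometric polynomial. Its *support* is $\{\alpha\mid f_\alpha\ne0\}$, and its *degree* is the largest $|\alpha|$ in the support. Adapting the terminology of [14], we say that $f$ has an *SOS representation with* a finite set $G\subseteq\mathbb Z$ if

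$$
f(\theta)=\sum_j|g_j(\theta)|^2,\qquad g_j(\theta)=\sum_{\alpha\in G}c_{j\alpha}e(\alpha\theta), \tag{1}
$$

for finitely many $g_j$. This is equivalent to the feasibility of an SDP with a Hermitian matrix of order $\#(G)$.

**Theorem 2.1.** (*Fejér–Riesz* [9]) *Every nonnegative trigonometric polynomial of degree at most $d$ has an SOS representation with $\{0,1,\dots,d\}$.*

If (1) is required only for $\theta\in N^{-1}\mathbb Z$, we speak of a representation *modulo $N$*. This is the notion studied in [7]. It is a weaker requirement, so a lower bound modulo $N$ for polynomials of degree less than $N/2$ gives the corresponding bound on the circle with $d=N$.

Nonnegativity is also equivalent to being SOS for real polynomials $a(x)+2b(x)y+c(x)y^2$, that is, for symmetric $2\times2$ matrix polynomials in $x$ [5]. In this case one explicit family settles the question.

**Theorem 2.2.** *Let $d\ge2$, $\rho=1+x^2$ and $Y=x^{2d}$. The polynomial*

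$$
f(x,y)=\rho^3+2(\rho^2Y^2+2\rho Y-2)\,y+(\rho Y^4+4Y^3+5)\,y^2
$$

*has $14$ terms and is a sum of squares in $\mathbb R[x,y]$. Every such representation uses at least $d-1$ distinct monomials.*

The proof is in Appendix A. The rest of the paper concerns trigonometric polynomials.

## 3. SEPARATING FUNCTIONALS AND LOWER BOUNDS

**3.1. Separating functionals.** Fix a real even Schwartz function $\psi$ on $\mathbb R$ with $\int\psi^2=1$ and $\psi(0)>0$, such that $\hat\psi$ is supported in $[-1/8,1/8]$. In every dimension, put $\Psi(s)=\prod_i\psi(s_i)$. For a polynomial $P$ on $\mathbb R^n$, define the polynomial

$$
\tilde P(s)=\int P(v)\Psi(v-s)^2\,dv .
$$

The Fourier transform of the integrand is supported in $[-1/4,1/4]^n$. Poisson summation therefore gives the first identity below, and the second follows in the same way:

$$
\sum_{y\in\mathbb Z^n}P(y-z)\Psi(y-z-s)^2=\tilde P(s),\qquad
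L^{-b}\sum_{w\in\mathbb Z^b}\Psi(w/L)^2=1. \tag{2}
$$

Here $z\in\mathbb R^n$ and $L\ge1$ are arbitrary.

We first extend Motzkin's obstruction from polynomials to exponential sums with close frequencies.

**Lemma 3.1.** *There exist a polynomial $p>0$ of degree $6$ on $\mathbb R^2$, a number $\gamma>0$ and a rapidly decreasing function $\lambda:\mathbb R^2\to\mathbb R$, nonnegative outside a compact set, such that:*

(i) $\int\lambda\tilde p<0$;

(ii) $\int\lambda|q|^2\ge0$ *for every exponential sum $q$ whose set of frequencies has diameter at most $\gamma$.*

*Proof:* Motzkin's polynomial is nonnegative and lies outside the closed cone of sums of squares of polynomials of degree at most $3$. Adding a small constant gives a positive sextic $p_0$ outside this cone. Take a linear functional $\ell$ on the polynomials of degree at most $6$ that is nonnegative on the cone and has $\ell(p_0)<0$. After adding a small multiple of integration over $I=[-1,1]^2$, we may assume that $\ell$ is positive on nonzero squares. Represent $\ell$ by a density $\lambda_0$ that is polynomial on $I$ and zero elsewhere.

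Let $0<\gamma\le1$, and let $q$ be as in (ii). Multiplying $q$ by a character, we may assume that its frequencies lie in $\gamma I$. Let $T$ be its Taylor polynomial of degree $3$ at $0$, and put $\tau=\max_I|T|$ and $E=\max_I|q-T|$. Then

$$
\int\lambda_0|q|^2\ge c\tau^2-C\tau E-CE^2\ge-C_1E^2 .
$$

Choose a Schwartz function $\phi$ with $\hat\phi=1$ on $I$, and put $\phi_\gamma(v)=\gamma^2\phi(\gamma v)$. Then $q=q*\phi_\gamma$. Let $\Omega_\gamma(v)$ be the maximum of $|\partial^\nu\phi_\gamma(s-v)|$ over $s\in I$ and all derivatives of order $4$. For every $A$,

$$
\Omega_\gamma(v)\le C_A\gamma^6(1+\gamma|v|)^{-A}.
$$

Hence $\int\Omega_\gamma=O(\gamma^4)$ and $\int p_0\Omega_\gamma=O(\gamma^{-2})$. Taylor's theorem and the Cauchy–Schwarz inequality give

$$
E^2\le C\Big(\int|q|\,\Omega_\gamma\Big)^2\le C_2\gamma^4\int|q|^2\Omega_\gamma ,
$$

where $C_1,C_2$ do not depend on $q$ or $\gamma$. Thus $\lambda_1=\lambda_0+C_1C_2\gamma^4\Omega_\gamma$ satisfies (ii). Moreover $\int\lambda_1p_0=\ell(p_0)+O(\gamma^2)$, and we fix $\gamma$ so that this is negative.

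Finally put $p(s)=p_0(s/R)$ and $\lambda(s)=R^{-2}\lambda_1(s/R)$. As $R\to\infty$, the coefficients of

$$
\tilde p(Rs)=\int p_0(s+v/R)\Psi(v)^2\,dv
$$

tend to those of $p_0$. So (i) holds for large $R$, and (ii) holds with $\gamma/R$ in place of $\gamma$. $\square$

We fix $p,\gamma,\lambda$ from now on. The next lemma bounds the failure of (ii) when distant frequencies are present.

**Lemma 3.2.** *There is a constant $C$ such that every exponential sum $q=\sum_ic_ie(\eta_i\cdot s)$ on $\mathbb R^2$ with all $|\eta_i|\le1$ satisfies*

$$
\int\lambda|q|^2\ge-C\sum_{|\eta_i-\eta_j|>\gamma/3}|c_i||c_j| .
$$

*Proof:* Tile the plane by half-open squares of side $\gamma/3$, and let $n_0$ be the number of tiles meeting $[-1,1]^2$. Give $\eta_i$ the weight $|c_i|$, and let $U$ be the total weight. Some tile has weight at least $U/n_0$. Let $q_0$ be the part of $q$ with frequencies in this tile or its eight neighbours, and let $U_1$ be the remaining weight.

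By Lemma 3.1, $\int\lambda|q_0|^2\ge0$. Also $\big||q|^2-|q_0|^2\big|\le2UU_1$ everywhere. Every remaining frequency is at distance more than $\gamma/3$ from every frequency in the central tile. Hence $UU_1/n_0$ is at most the sum in the statement, and $C=2n_0\int|\lambda|$ works. $\square$

A product of many copies of $p$ forces many affinely independent frequencies.

**Lemma 3.3.** *For every $r\ge1$, there exist $k\ge r$ and a rapidly decreasing function $\Lambda:\mathbb R^{2k}\to\mathbb R$ with the following properties. Put $P(s)=\prod_{j=1}^kp(s_j)$, where $s_j\in\mathbb R^2$.*

(i) $\int\Lambda\tilde P<0$.

(ii) *If an exponential sum $q$ satisfies $\int\Lambda|q|^2<0$, then it has frequencies $\eta_0,\dots,\eta_r$ such that the matrix $(\eta_1-\eta_0,\dots,\eta_r-\eta_0)$ has an $r\times r$ minor of absolute value at least $(\gamma/4)^r$.*

*Proof:* Put $\mu(v)=\sigma^{-2}\Psi(v/\sigma)^2$ on $\mathbb R^2$. Take $\sigma\ge r/\gamma$ so large that $\mu$ is positive on a compact set outside which $\lambda\ge0$. Then $\lambda\ge-C_0\mu$ for some $C_0>0$. Define

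$$
\Lambda_0(s)=\prod_{i=1}^k\mu(s_i),\qquad
\Lambda_j(s)=\lambda(s_j)\prod_{i\ne j}\mu(s_i),\qquad
\Lambda=rC_0\Lambda_0+\sum_{j=1}^k\Lambda_j .
$$

Since $\tilde P(s)=\prod_j\tilde p(s_j)$,

$$
\int\Lambda\tilde P=\Big(\int\mu\tilde p\Big)^{k-1}\Big(rC_0\int\mu\tilde p+k\int\lambda\tilde p\Big).
$$

We fix $k\ge r$ so large that this is negative.

For (ii), call $j$ *active* if $q$ has two frequencies whose $j$-th blocks differ by more than $\gamma$, while all their other blocks differ by at most $1/(4\sigma)$.

**Claim.** *If $j$ is not active, then $\int\Lambda_j|q|^2\ge0$.*

*Proof of Claim:* Write $s=(s_j,s')$, and split the frequencies as $\eta=(\eta^{(j)},\eta')$. Let $\chi(s')=\prod_{i\ne j}\sigma^{-1}\Psi(s_i/\sigma)$. For $q=\sum_\eta c_\eta e(\eta\cdot s)$, Plancherel's theorem gives

$$
\int|q(s_j,s')|^2\chi(s')^2\,ds'=\int\Big|\sum_\eta c_\eta\,\hat\chi(\tau-\eta')\,e(\eta^{(j)}\cdot s_j)\Big|^2d\tau .
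$$

For fixed $\tau$, only frequencies with $|\tau-\eta'|\le1/(8\sigma)$ contribute. Since $j$ is not active, their $j$-th blocks form a set of diameter at most $\gamma$. Multiply by $\lambda(s_j)$, integrate, and apply Lemma 3.1(ii). $\square$

Every $j$ satisfies $\int\Lambda_j|q|^2\ge-C_0\int\Lambda_0|q|^2$. So if $\int\Lambda|q|^2<0$, at least $r$ indices are active. For each of $r$ such indices $j$, choose a difference of frequencies witnessing this, and a coordinate in block $j$ where the difference exceeds $\gamma$ in absolute value.

These differences and coordinates form an $r\times r$ matrix. In absolute value, its diagonal entries exceed $\gamma$ and its other entries are at most $\gamma/(4r)$. By Gershgorin's theorem, its determinant has absolute value at least $(\gamma/2)^r$. Fix any frequency $\eta_0$, and write each difference $\eta-\eta^*$ as $(\eta-\eta_0)-(\eta^*-\eta_0)$. The determinant expands into $2^r$ minors of the required form, and one of them has absolute value at least $(\gamma/4)^r$. $\square$

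**3.2. Encoding and localization.** A trigonometric polynomial with boundedly many terms can imitate a polynomial in $m$ variables on a lattice box with almost $N$ points.

**Lemma 3.4.** *Fix $m\ge2$, $D\ge1$ and $0<\delta<1$. There are constants $t,A,C$ such that the following holds for all large $N$, with*

$$
Q=\lceil N^{1/m}\rceil,\qquad L=\lfloor Q^{1-\delta}\rfloor .
$$

*There exist a linear map $\theta:\mathbb Z^m\to N^{-1}\mathbb Z$ and a set of integers $F=-F\subseteq(-N/2,N/2)$, with $1\in F$ and $\#(F)\le t$, that have this property. If $\Phi$ is a positive polynomial on $\mathbb R^m$ of degree at most $D$, with coefficients of absolute value at most $M$, then some positive trigonometric polynomial $f$ with support in $F$ satisfies*

$$
f\le CMQ^D,\qquad |f(\theta(x))-\Phi(x)|\le CMQ^{-1}(1+|x|/L)^A\quad(x\in\mathbb Z^m). \tag{3}
$$

*Proof:* Let $a=(1,Q,\dots,Q^{m-1})^T$. Since $N\le Q^m$, we can write $N=\nu\cdot a$ with integers $0\le\nu_i\le Q$. Define an integer matrix $B$ by

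$$
(Bu)_i=Qu_i-u_{i+1}\quad(i<m),\qquad (Bu)_m=\nu\cdot u .
$$

Then $Ba=(0,\dots,0,N)^T$. Replacing the first column of $B$ by $Ba$ preserves the determinant and shows that $|\det B|=N$. As $N\ge(Q-1)^m$, Cramer's rule shows that the entries of $B^{-1}$ are $O(1/Q)$.

The lattice $\mathbb Z^m+\mathbb Z\,a/N$ is contained in $B^{-1}\mathbb Z^m$. Both contain $\mathbb Z^m$ with index $N$, so they are equal. Let $\theta(x)$ be the first coordinate of $B^{-1}x$. It follows that $\theta(x)\in N^{-1}\mathbb Z$ and

$$
B^{-1}x\equiv\theta(x)\,a\pmod{\mathbb Z^m}.
$$

Fix an integer $K\ge(D+1)/\delta$. Let $T$ be the Taylor polynomial of degree $K$ of $\arcsin$, and put $S(u)=T(\sin2\pi u)/(2\pi)$. Then $|S(u)-u|\le C|u|^K$ near $0$, and hence on all of $\mathbb R$. Define

$$
X(\theta)=B\,\big(S(a_1\theta),\dots,S(a_m\theta)\big)^T,\qquad f(\theta)=\Phi(X(\theta)).
$$

Then $f$ is positive, and its support lies in

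$$
F=\{j\cdot a\mid j\in\mathbb Z^m,\ |j|\le DK\}.
$$

This set has at most $t=(2DK+1)^m$ elements, and it lies in $(-N/2,N/2)$ for large $N$. We have $|X|\le CQ$ and

$$
|X(\theta(x))-x|\le CQ(|x|/Q)^K\le CQ^{-D}(|x|/L)^K .
$$

On the segment from $x$ to $X(\theta(x))$, the gradient of $\Phi$ is $O(MQ^{D-1}(1+|x|/L)^{D-1})$. This proves (3) with $A=K+D$. $\square$

Next we split an SOS representation into pieces to which the functionals of Section 3.1 apply.

**Lemma 3.5.** *Let $P$ be a polynomial and $\Lambda$ a rapidly decreasing function on $\mathbb R^n$. Let $H\in[0,1]^{n\times b}$ and $L\ge1$. Suppose that finitely many exponential sums*

$$
g_j(y,w)=\sum_{\alpha\in G}c_{j\alpha}e(\eta_\alpha\cdot y+\xi_\alpha\cdot w)
$$

*satisfy, on $\mathbb Z^n\times\mathbb Z^b$,*

$$
\Big|\sum_j|g_j(y,w)|^2-P(y-Hw)\Big|\le\kappa\Big(1+\frac{|y|+|w|}{L}\Big)^A. \tag{4}
$$

*Put $\eta_{\alpha\beta}=\langle\eta_\alpha-\eta_\beta\rangle$. Then there are measurable functions $a_\alpha(\omega)\in\mathbb R$ and $\zeta_\alpha(\omega)\in[-1/2,1/2]^n$ of $\omega\in[0,1)^{n+b}$ such that, with*

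$$
q_{j,\omega}(s)=\sum_{\alpha\in G}c_{j\alpha}a_\alpha(\omega)\,e(\zeta_\alpha(\omega)\cdot s),
$$

*the following hold.*

(i) $\sum_j\iint\Lambda(s)|q_{j,\omega}(s)|^2\,ds\,d\omega=\int\Lambda\tilde P+O(\kappa)$, *where the constant depends only on $n,b,A,\Lambda$.*

(ii) $\int a_\alpha(\omega)^2d\omega=1$ *for every $\alpha$.*

(iii) *If $a_\alpha(\omega)a_\beta(\omega)\ne0$, then $\zeta_\alpha(\omega)-\zeta_\beta(\omega)=\eta_{\alpha\beta}$ and*

$$
\|\xi_\alpha-\xi_\beta+H^T\eta_{\alpha\beta}\|\le1/L. \tag{5}
$$

*Proof:* For $\omega=(\eta,\xi)$, define

$$
q_{j,\omega}(s)=L^{-b/2}\sum_{y,w}g_j(y,w)\,\Psi(y-Hw-s)\,\Psi(w/L)\,e(-\eta\cdot y-\xi\cdot w).
$$

By Poisson summation and the support of $\hat\psi$,

$$
\sum_y\Psi(y-z)e(u\cdot y)=\hat\Psi(\langle u\rangle)\,e(\langle u\rangle\cdot z),\qquad
\sum_w\Psi(w/L)e(v\cdot w)=L^b\hat\Psi(L\langle v\rangle).
$$

Summing first over $y$ and then over $w$ gives the stated form of $q_{j,\omega}$, with

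$$
\zeta_\alpha=\langle\eta_\alpha-\eta\rangle,\qquad
a_\alpha=L^{b/2}\,\hat\Psi(\zeta_\alpha)\,\hat\Psi\big(L\langle\xi_\alpha-\xi+H^T\zeta_\alpha\rangle\big).
$$

Integrating $a_\alpha^2$ first in $\xi$ and then in $\eta$ proves (ii). If $a_\alpha\ne0$, then $|\zeta_\alpha|\le1/8$ and $\|\xi_\alpha-\xi+H^T\zeta_\alpha\|\le1/(8L)$. Taking differences for $\alpha$ and $\beta$ proves (iii).

For (i), Parseval's identity gives

$$
\sum_j\int|q_{j,\omega}(s)|^2d\omega=L^{-b}\sum_{y,w}\sum_j|g_j(y,w)|^2\,\Psi(y-Hw-s)^2\,\Psi(w/L)^2 .
$$

If $\sum_j|g_j|^2$ is replaced by $P(y-Hw)$, the right side becomes $\tilde P(s)$ by (2). To bound the error, note that

$$
1+\frac{|y|+|w|}{L}\le C(1+|y-Hw-s|)(1+|w|/L)(1+|s|).
$$

By (4) and the decay of $\Psi$, the error is $O(\kappa(1+|s|)^A)$. Integration against $\Lambda$ proves (i). $\square$

**3.3. The lower bounds.** The first theorem limits every method that, like the elimination method of [11, 14], chooses $G$ from the support alone.

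**Theorem 3.6.** *For every $\varepsilon>0$ there is a constant $t$ such that, for all large $N$, some set of integers $F=-F\subseteq(-N/2,N/2)$ with $1\in F$ and $\#(F)\le t$ has the following property. For every $G\subseteq\mathbb Z$ with $\#(G)\le N^{1-\varepsilon}$, some positive trigonometric polynomial with support in $F$ has no SOS representation with $G$, even modulo $N$.*

*Proof:* Choose $r$ with $r/(r+1)>1-\varepsilon$, and take $k,P,\Lambda$ from Lemma 3.3. Then choose $b$ large and $\delta$ small, so that with $m=2k+b$,

$$
(1-\delta)\,\frac{r}{r+1}\,\frac bm>1-\varepsilon. \tag{6}
$$

Take $F,\theta,Q,L$ from Lemma 3.4 with $D=6k$. Constants below are independent of $N$, $G$ and $H$.

Write $x=(y,w)\in\mathbb Z^{2k}\times\mathbb Z^b$. For $H\in[0,1]^{2k\times b}$, the polynomial $\Phi_H(y,w)=P(y-Hw)$ is positive and has bounded coefficients. Let $f_H$ be the trigonometric polynomial that Lemma 3.4 assigns to it.

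Let $\#(G)\le N^{1-\varepsilon}$. Since $\theta$ is linear, we can write

$$
\alpha\,\theta(y,w)=\eta_\alpha\cdot y+\xi_\alpha\cdot w\qquad(\alpha\in G),
$$

where $\eta_\alpha,\xi_\alpha$ do not depend on $H$. Call $(\alpha_0,\dots,\alpha_r)\in G^{r+1}$ *aligned with $H$* if both of the following hold:

- the matrix $(\eta_{\alpha_1\alpha_0},\dots,\eta_{\alpha_r\alpha_0})$ has an $r\times r$ minor of absolute value at least $(\gamma/4)^r$;
- every pair $(\alpha_i,\alpha_0)$ satisfies (5).

**Claim.** *For large $N$, there is an $H$ with which no tuple is aligned.*

*Proof of Claim:* Choose $H$ uniformly at random, and fix a tuple that has such a minor. Let $v$ be a column of $H$, and condition on its entries outside the rows of the minor. The vector $(v\cdot\eta_{\alpha_i\alpha_0})_{i=1}^r$ is then uniformly distributed on a parallelepiped in $[-k,k]^r$ of volume at least $(\gamma/4)^r$.

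Condition (5) confines this vector to the $1/L$-neighbourhood of a fixed translate of $\mathbb Z^r$. This has probability at most $CL^{-r}$. The $b$ columns are independent, so the tuple is aligned with probability at most $CL^{-rb}$. The expected number of aligned tuples is thus at most

$$
CN^{(1-\varepsilon)(r+1)-(1-\delta)rb/m},
$$

which tends to $0$ by (6). $\square$

Take such an $H$, and suppose that $f_H$ satisfies (1) modulo $N$. By (3), the functions $g_j(\theta(y,w))$ satisfy (4) with $\kappa=O(1/Q)$. Apply Lemma 3.5, omitting from $q_{j,\omega}$ the terms with $a_\alpha(\omega)=0$.

If $\int\Lambda|q_{j,\omega}|^2<0$ for some $j$ and $\omega$, then Lemmas 3.3(ii) and 3.5(iii) produce an aligned tuple. Hence all these integrals are nonnegative, and Lemma 3.5(i) gives

$$
0\le\int\Lambda\tilde P+O(1/Q).
$$

For large $N$, this contradicts Lemma 3.3(i). $\square$

The polynomials having a representation with $G$ modulo $N$ form a closed cone. So the polynomial in Theorem 3.6 can be perturbed to have support exactly $F$.

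To obtain one polynomial that defeats every small $G$, we turn the entries of $H$ into further variables.

**Theorem 3.7.** *For every $\varepsilon>0$ there is a constant $t$ such that, for all large $N$, there is a positive trigonometric polynomial $f$ with at most $t$ terms and degree less than $N/2$ that has the following property. If $f$ has an SOS representation with $G$, even modulo $N$, then $\#(G)>N^{1/2-\varepsilon}$.*

*Proof:* Choose $b$ and $\delta$ so that, with $m=2b+3$,

$$
\frac{(1-\delta)b-12}{m}>\frac12-\varepsilon. \tag{7}
$$

Apply Lemma 3.4 with $D=12$. Write $x=(y,w,h)\in\mathbb Z^2\times\mathbb Z^b\times\mathbb Z^{b+1}$, and put

$$
H(h)=\frac1L\begin{pmatrix}h_1&h_2&\cdots&h_b\\ h_2&h_3&\cdots&h_{b+1}\end{pmatrix},\qquad
\Phi(y,w,h)=p\big(y-H(h)w\big).
$$

The polynomial $\Phi$ is positive, has degree at most $12$, and has coefficients bounded independently of $N$. Let $f$ be the corresponding trigonometric polynomial.

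Suppose that (1) holds modulo $N$. After merging terms, we may assume that the elements of $G$ are distinct modulo $N$. Parseval's identity on $\mathbb Z/N\mathbb Z$ and (3) then give

$$
\sum_j\Big(\sum_\alpha|c_{j\alpha}|\Big)^2\le\#(G)\sum_{j,\alpha}|c_{j\alpha}|^2\le C\,\#(G)\,Q^{12}. \tag{8}
$$

Define $\eta_\alpha,\xi_\alpha$ by $\alpha\,\theta(y,w,0)=\eta_\alpha\cdot y+\xi_\alpha\cdot w$. For fixed $h\in\{1,\dots,L\}^{b+1}$, the functions $g_j(\theta(y,w,h))$ have these frequencies, and their coefficients have absolute values $|c_{j\alpha}|$. They satisfy (4) with $P=p$, $H=H(h)$ and $\kappa=O(1/Q)$.

Apply Lemma 3.5 with $\Lambda=\lambda$, and then apply Lemma 3.2 to each $q_{j,\omega}$. By Lemma 3.5(ii), $\int|a_\alpha a_\beta|\,d\omega\le1$. Since $\int\lambda\tilde p<0$, we obtain a constant $c>0$ such that, for large $N$ and every such $h$,

$$
c\le\sum_j\ \sum_{|\eta_{\alpha\beta}|>\gamma/3}|c_{j\alpha}||c_{j\beta}|\;\mathbf 1\big[(\alpha,\beta)\text{ satisfies (5) for }H(h)\big]. \tag{9}
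$$

Now choose $h$ uniformly at random. Fix a pair occurring in (9), and write $\eta_{\alpha\beta}=(u,v)$. Condition (5) reads

$$
\big\|(\xi_\alpha-\xi_\beta)_l+(uh_l+vh_{l+1})/L\big\|\le1/L\qquad(l=1,\dots,b).
$$

Suppose that $|v|>\gamma/3$. As $h_{l+1}$ varies, $vh_{l+1}/L$ runs through a progression of step more than $\gamma/(3L)$ and total length at most $1/2$. Hence, given $h_1,\dots,h_l$, only boundedly many values of $h_{l+1}$ satisfy the $l$-th condition. So (5) has probability at most $CL^{-b}$. If $|v|\le\gamma/3$, then $|u|>\gamma/3$, and the same argument applies with the coordinates of $h$ in reverse order.

Averaging (9) over $h$ and using (8), we get $c\le CL^{-b}\,\#(G)\,Q^{12}$. The theorem follows from (7). $\square$

We end with a consequence for semidefinite lifts. Put $v_F(\theta)=(e(\alpha\theta))_{\alpha\in F}$, and let

$$
\mathcal P_N(F)=\operatorname{conv}\{v_F(j/N)\mid j=0,\dots,N-1\}.
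$$

If $1\in F$, this polytope has $N$ vertices, which are cyclically permuted by $\tau=\operatorname{diag}(e(\alpha/N))_{\alpha\in F}$.

An *equivariant lift of size $n$* consists of an affine space $\mathcal A$ of Hermitian $n\times n$ matrices, a real-linear map $\Pi$, and a matrix $U$ with $U^N=I$, such that

$$
\mathcal P_N(F)=\Pi\{V\in\mathcal A\mid V\succeq0\},\qquad U\mathcal AU^*=\mathcal A,\qquad \Pi(UVU^*)=\tau\,\Pi(V)\quad(V\in\mathcal A).
$$

Diagonal matrices give such a lift of size $N$.

**Corollary 3.8.** *For the set $F$ of Theorem 3.6, every equivariant lift of $\mathcal P_N(F)$ has size greater than $N^{1-\varepsilon}$.*

*Proof:* We follow the passage from equivariant lifts to sums of squares in [6, 8]. First apply facial reduction: restrict to the subspace spanned by the ranges of the feasible matrices. It is $U$-invariant, so we may assume that $\mathcal A$ contains a positive definite matrix. Write the eigenvalues of $U$ as $e(\alpha/N)$, $\alpha\in G$, where $\#(G)\le n$.

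A positive $f$ with support in $F$ defines a functional $\ell(z)=\operatorname{Re}\sum_\alpha f_\alpha z_\alpha$ that is positive on $\mathcal P_N(F)$. By strong duality, $\ell(\Pi V)=\operatorname{tr}(WV)+c$ on $\mathcal A$, for some $W\succeq0$ and $c>0$. Take a feasible $V_0$ with $\Pi V_0=v_F(0)$. Then

$$
f(j/N)=c+\sum_{l,l'}\big|(W^{1/2}U^jV_0^{1/2})_{ll'}\big|^2 .
$$

Since $U$ is diagonalizable and $c=|\sqrt c\,e(\alpha\theta)|^2$, this is a representation with $G$ modulo $N$. The set $G$ does not depend on $f$, so Theorem 3.6 applies. $\square$

## APPENDIX A. A PROOF OF THEOREM 2.2

Write $f=a+2by+cy^2$ with $a,b,c\in\mathbb R[x]$. These have $4$, $6$ and $4$ terms, respectively. Expanding gives

$$
\Delta:=ac-b^2=5\rho^3+8\rho Y-4 .
$$

Both $a$ and $\Delta$ are positive on $\mathbb R$. A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ has the form $R(x)^TR(x)$ with a polynomial matrix $R$ [5]. Hence $f$ is a sum of squares.

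Any representation has the form $f=\sum_j(u_j+v_jy)^2$ with $u_j,v_j\in\mathbb R[x]$. Comparing coefficients of powers of $y$, we find

$$
\sum_ju_j^2=\rho^3,\qquad \sum_j(av_j-bu_j)^2=a\Delta .
$$

The first identity shows that $\deg u_j\le3$, that some $u_j$ has a nonzero constant term, and that some $u_j$ has degree $3$. The second shows that $\deg(av_j-bu_j)\le d+4$. Dividing by $a=\rho^3$, we obtain

$$
v_j=u_j\,\frac{\rho Y^2+2Y}{\rho^2}+O(x^{d-2})\qquad(x\to\infty). \tag{10}
$$

Fix a parity, and choose $j$ such that the part $u$ of $u_j$ with this parity is nonzero. Expand at infinity:

$$
u\,\frac{\rho Y^2+2Y}{\rho^2}=\sum_nr_nx^n .
$$

The fraction is an even function, so only exponents $n$ of the chosen parity occur. By (10), $r_n$ is the coefficient of $x^n$ in $v_j$ for every such $n\ge d-1$.

The numerator is divisible by $x^{2d}$. Multiplying by $\rho^2$ therefore gives

$$
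r_n+2r_{n-2}+r_{n-4}=0\qquad(n\le2d-1).
$$

Thus there are constants $\kappa_0,\kappa_1$ with $r_n=(-1)^{\lfloor n/2\rfloor}(\kappa_0+\kappa_1n)$ for all $n\le2d-1$ of the chosen parity.

If $\kappa_0=\kappa_1=0$, the series is a polynomial. Since $\rho$ is coprime to $\rho Y^2+2Y$, it follows that $\rho^2$ divides $u$. This is impossible, because $u\ne0$ and $\deg u\le3$. Hence at most one of these $r_n$ vanishes.

Applying this to both parities, we see that the representation uses all but at most two of the $d+1$ monomials $x^ny$ with $d-1\le n\le2d-1$. $\square$
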